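# Inference in Regression Discontinuity Designs without Smoothness Bounds: Shape Restrictions and Non-characteristic Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a shape restriction can replace the smoothness bound in honest inference for the sharp regression discontinuity design (RDD) with multiple running variables. The parameter is a weighted average effect along the treatment boundary. The restriction is a system of linear differential inequalities of order $k$, such as monotonicity, concavity or complementarity. Call a boundary point non-characteristic if the inequalities restrict the $k$th derivative across the boundary from both sides. For weights supported on such points, we construct a two-sided confidence interval (CI) that uses no smoothness constant. Uniformly over all bounded functions with the given shape, it has correct asymptotic coverage and length of order $n^{-k/(2k+1)}$, the minimax rate under a known bound on the $k$th derivatives. If characteristic points carry positive weight, no honest CI attains this rate, even at a single smooth function that satisfies the restriction strictly. We also derive the exact efficiency bound for the excess length of each endpoint, and attain it with one data-driven procedure.

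## 1 Introduction

Honest CIs for regression discontinuity designs start from a bound on a derivative of the regression function (Armstrong and Kolesár, 2018; Kolesár and Rothe, 2018; Imbens and Wager, 2019). The conclusions depend on this bound, and the data cannot supply it (Low, 1997; Armstrong and Kolesár, 2018). If it is simply dropped, informative inference is impossible (Kamat, 2018; Bertanha and Moreira, 2020).

Kwon and Kwon (2020a) show that monotonicity can replace the bound in one direction, which is determined by the treatment allocation rule. Their two-sided CI still requires a Lipschitz constant. They also leave open how to conduct inference on a weighted average of effects along the boundary of a multi-score design.

We show that for this weighted average, a shape restriction can replace the bound entirely. Suppose that treatment depends on whether a score $x_{(1)}$ falls below a cutoff $x_{(2)}$ that varies across units, and that mean outcomes increase in both. Write $x=(s+v,s)$, so that $s$ moves along the boundary and $v$ moves across it. Let $F(v)=\int w(s)f(s+v,s)\,ds$ for a smooth, compactly supported weight $w\ge0$. On each side of the boundary,
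$$
0\le F'(v)=\int w\,\partial_1f\,ds\le\int w\,(\partial_1f+\partial_2f)\,ds=-\int w'f\,ds. \tag{1}
$$
So $F$ is Lipschitz however rough $f$ may be. Its Lipschitz constant is bounded by an average of the outcome, which can be estimated.

The same happens at second order. Suppose that treatment depends on the sum of two scores, which are complements with diminishing returns: $\partial_{11}f\le0$, $\partial_{22}f\le0$ and $\partial_{12}f\ge0$. With $x=(v+s,v-s)$ we get $|\partial_v^2f|\le-\partial_s^2f$, and hence
$$
|F''(v)|\le-\int w''f\,ds. \tag{2}
$$
The second derivative bound that bias-aware methods ask the researcher to choose is here a consequence of sign restrictions.

We develop the general theory, for linear differential inequalities of any order $k$ and smooth boundaries in any dimension. There are three main results.

First, at a non-characteristic boundary the shape restriction implies a bound on the $k$th derivative of $F$ (Theorem 3.1).

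Second, at such a boundary there is an honest two-sided CI whose length is uniformly of the optimal order $n^{-k/(2k+1)}$. If characteristic points carry positive weight, this rate is unattainable. If they fill an open set, at least one full order of smoothness is lost (Theorem 3.2).

Third, we find the best possible constant for the excess length at each smooth function that satisfies the restriction strictly, and attain all these constants with one procedure (Theorems 4.1 and 4.2). The answer is the constant for a smoothness class whose derivative bounds are known and vary along the boundary.

The procedures apply in any dimension when the density of the running variables is known. For two scores under the restrictions behind (1) or (2), that density can be unknown and arbitrarily rough.

The closest work is Kwon and Kwon (2020a). Our sign condition extends the condition on treatment allocation in their Lemma 4.1. On an upward-sloping boundary their conditions for the two directions can hold together. This gives a finite interval at a point but no uniform rate, because a monotone function can be arbitrarily steep at any given point. Armstrong (2015), Babii and Kumar (2023) and Kwon and Kwon (2020b) also study inference at a point under monotonicity, with rates that rely on smoothness of the true function. Okamoto and Ozaki (2024) use monotonicity in the score and across cutoffs to extrapolate away from a cutoff. Averages along a boundary are studied under smoothness assumptions by Imbens and Wager (2019), Bertanha (2020), Cattaneo, Titiunik and Yu (2025), and Chen and Gao (2026). The last paper shows that $n^{-k/(2k+1)}$ is the minimax estimation rate over a Hölder class of order $k$. We obtain that rate, for inference, without assuming smoothness.

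Several of our tools are borrowed. Kernels whose bias has a known sign appear in Dümbgen (2003) and Datta, Mukherjee and Sen (2024). The function-by-function benchmark follows Cai, Low and Xia (2013). The efficiency calculation builds on the modulus of continuity and renormalization arguments of Donoho and Low (1992), Donoho (1994) and Armstrong and Kolesár (2018). For differential equations, the control of normal derivatives by tangential ones at a non-characteristic boundary is classical (Hörmander, 1963, Chapter IV). We prove the version for inequalities that is needed here.

Section 2 gives the model and constructs the kernels. Section 3 treats two-sided CIs, and Section 4 treats efficiency and adaptation. Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Setting

The data $\{(y_i,x_i)\}_{i=1}^n$ are i.i.d., with $x_i\in\mathcal X\subset\mathbb R^d$, $d\ge2$, and
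$$
y_i=f(x_i)+u_i,\qquad E[u_i\mid x_i]=0,\qquad \sigma^2(x):=\operatorname{Var}(u_i\mid x_i=x).
$$
We use coordinates $(s,v)$ in which the boundary is flat. Formally, a known $C^\infty$ diffeomorphism, defined near the closure of $\mathcal X$, identifies $\mathcal X$ with $Q\times(-1,1)$, where $Q=(-1,1)^{d-1}$. The treated and control regions are $\mathcal X_t=\{v<0\}$ and $\mathcal X_c=\{v>0\}$. Integrals, adjoints and the density $p$ of $x_i$ refer to $ds\,dv$. On each side $q\in\{t,c\}$ we also use the coordinate $\rho=|v|$, and write $f_q$, $p_q$, $\sigma_q$ for the restrictions to that side.

Let $w\in C_c^\infty(Q)$ be a probability density with support $\mathcal S$. The parameter of interest is
$$
Lf:=\int w(s)\,\big(f_t(s,0)-f_c(s,0)\big)\,ds .
$$

### 2.1 Function space

The shape restriction is given by a finite or countable family of operators
$$
P_j=a_j(s,v)\,\partial_v^k+\sum_{l<k}T_{jl}\,\partial_v^l,\qquad k\ge1, \tag{3}
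$$
where each $T_{jl}$ differentiates only in $s$. The total orders are at most some $N$. The coefficients are smooth on the closure of $\mathcal X$, with $C^1$ norms bounded uniformly in $j$. Any operator $\sum_{|\gamma|\le k}c_\gamma(x)\partial_x^\gamma$ in the original running variables has this form, with
$$
a=\sum_{|\gamma|=k}c_\gamma\nu^\gamma,\qquad \nu:=\nabla_xv .
$$

Let $\mathcal F$ be the set of $f$ such that each $f_q$ is continuous on the closure of $\mathcal X_q$ and satisfies $P_jf_q\ge0$ on $\mathcal X_q$ for all $j$. The inequalities are meant in the sense of distributions: $\int f_qP_j^*\phi\ge0$ for all nonnegative $\phi\in C_c^\infty(\mathcal X_q)$. Thus $\mu_{jq}:=P_jf_q$ is a nonnegative measure. No derivative of $f$ is assumed to exist, and no modulus of continuity is imposed.

**Definition 1.** A boundary point $s$ is *non-characteristic* if $a_j(s,0)>0>a_{j'}(s,0)$ for some $j,j'$. Otherwise it is *characteristic*.

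This depends only on the restriction and the allocation rule, so it can be checked without data.

**Example 1** (Monotonicity). Take $P_j=\partial_j$ for $j$ in an index set $\mathcal V$. Then $k=1$ and $a_j=\nu_j$. A point is non-characteristic when two monotone variables push the assignment in opposite directions. This covers varying cutoffs and rules based on a difference or a ratio.

**Example 2** (Complements with diminishing returns). For $d=2$, take $-\partial_{11}$, $-\partial_{22}$ and $\partial_{12}$. Then $k=2$, and a point is non-characteristic exactly when $\nu_1\nu_2>0$. This covers every rule based on a positively weighted average of two scores.

**Example 3** (Ordered marginal effects). Suppose $0\le\partial_2f\le\partial_1f$, as when a later math score responds more to an earlier math score than to an earlier reading score. Then the reading cutoff $\{x_{(2)}=0\}$ is non-characteristic with $k=1$.

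For $M\ge1$, let $\mathcal P(M)$ be the set of laws $\mathbb P$ with
$$
f\in\mathcal F,\qquad |f|\le M,\qquad M^{-1}\le p\le M,\qquad \sigma^2\ge M^{-1},\qquad E[u_i^4\mid x_i]\le M .
$$
Fix $\alpha\in(0,1/2)$. A sequence of CIs is *honest* if
$$
\liminf_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P(M)}\mathbb P(Lf\in CI)\ge1-\alpha\qquad\text{for every }M .
$$
None of our procedures uses $M$.

We evaluate efficiency at better behaved laws. Let $\mathcal R(M)\subset\mathcal P(M)$ contain the laws for which $\|f_q\|_{C^{N+1}}\le M$, the functions $p_q$ and $\sigma_q^2$ are $M$-Lipschitz, and $P_jf_q(s,0)\ge1/M$ for all $j,q,s$. A law is *regular* if it lies in some $\mathcal R(M)$. It is *Gaussian* if $u_i$ is normal given $x_i$. Regular laws exist in all our examples.

### 2.2 Kernels with signed bias

We describe lower endpoints. Upper endpoints follow by replacing $(y_i,P_j)$ with $(-y_i,-P_j)$. Put
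$$
h:=n^{-1/(2k+1)},\qquad \eta_t:=1,\quad \eta_c:=-1,\qquad e_{jt}:=a_j,\quad e_{jc}:=(-1)^{k+1}a_j .
$$
On side $q$, the first term of (3) is then $\eta_qe_{jq}(-\partial_\rho)^k$. Write $e_{jq}(s)$ for the value at $\rho=0$.

**Definition 2.** A *profile* $\psi$ is a finite collection of nonnegative functions $\psi_{jq}\in C_c^\infty(Q\times[0,\infty))$, vanishing for $s\notin\mathcal S$, such that for each $q$
$$
\partial_\tau^l\psi_{jq}(s,0)=0\quad(l\le k-2),\qquad \sum_je_{jq}(s)\,\partial_\tau^{k-1}\psi_{jq}(s,0)=w(s). \tag{4}
$$

Profiles exist under the condition
$$
\text{for every } s\in\mathcal S \text{ and each } q,\quad e_{jq}(s)>0\ \text{ for some } j. \tag{5}
$$
Indeed, take $\psi_{jq}=w(s)\chi_{jq}(s)\theta(\tau)/e_{jq}(s)$. Here $(\chi_{jq})_j$ is a finite partition of unity on $\mathcal S$ subordinate to the sets $\{e_{jq}>0\}$, and $\theta\ge0$ is smooth, compactly supported and equal to $\tau^{k-1}/(k-1)!$ near zero. Condition (5) holds for both endpoints exactly when every point of $\mathcal S$ is non-characteristic.

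Given a profile, define on side $q$
$$
\phi_{jq}(s,\rho):=h^{k-1}\psi_{jq}(s,\rho/h),\qquad \kappa:=-\sum_jP_j^*\phi_{jq}. \tag{6}
$$
We take $n$ large enough that these functions vanish near $\rho=1$. Integration by parts (Lemma A.2) gives the key property
$$
\int\kappa f\le Lf\qquad\text{for every } f\in\mathcal F. \tag{7}
$$
The kernel $\kappa$ is supported on a strip of width $O(h)$. On each side its gradient is $O(h^{-2})$, and
$$
\kappa=\frac{\eta_q}{h}K_q(s,\rho/h)+O(1),\qquad K_q:=-\sum_je_{jq}(s)\,\partial_\tau^k\psi_{jq},\qquad \int_0^\infty K_q\,d\tau=w(s). \tag{8}
$$

**Remark 1** (The bias bound is estimated). In the design of (1), the kernel for the lower endpoint is $-\eta_qw(s)\theta'(\rho/h)/h$. For decreasing $\theta$ this is an ordinary difference of local averages. The kernel for the upper endpoint adds $-w'(s)\theta(\rho/h)$. The added term estimates the bias bound implied by (1), and its sampling error is included in the standard error.

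## 3 Two-sided CI

By (7), a lower confidence bound for $\int\kappa f$ is also one for $Lf$. We estimate $\int\kappa f$ under either of two conditions.

**Assumption 1.** One of the following holds.

(a) The density $p$ is known.

(b) The density $p$ is unknown, $d\le2k$, and every $k$th-order partial derivative in the original running variables is a finite linear combination of the $P_j$ with smooth coefficients.

With two scores, part (b) holds in Examples 2 and 3, and in Example 1 when both scores are monotone.

Under (a), take a centering function $\tilde f$, equal to zero in this section. Set
$$
\xi_i:=\frac{\kappa(x_i)(y_i-\tilde f(x_i))}{p(x_i)},\qquad \widehat L:=\int\kappa\tilde f+\bar\xi,\qquad \widehat{\operatorname{sd}}^2:=\frac1{n^2}\sum_i(\xi_i-\bar\xi)^2. \tag{9}
$$
Under (b), divide $Q\times(-1,1)$ into grid cubes of side $b:=1/\lceil n^{2/(4k+1)}\rceil$. On each cube, let $\hat f$ be the least squares polynomial of degree $k-1$ in the original running variables, using a generalized inverse if needed. Set
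$$
\widehat L:=\int\kappa\hat f=:\sum_i\gamma_iy_i,\qquad \widehat{\operatorname{sd}}^2:=\sum_i\gamma_i^2\,(y_i-\hat f(x_i))^2. \tag{10}
$$

---

**Procedure 1** *Two-sided CI.*

1. Fix a profile and compute $\kappa$ from (6).
2. Compute $\widehat L$ and $\widehat{\operatorname{sd}}$ from (9) or (10). The lower endpoint is $\widehat L-z_{1-\alpha/2}\widehat{\operatorname{sd}}$.
3. Repeat with $(-y_i,-P_j)$, and change the sign of the result to obtain the upper endpoint.

---

Inequality (7) fixes the sign of the bias. The next theorem, which is the general form of (1) and (2), explains why the bias is also small.

**Theorem 3.1.** *Suppose every point of $\mathcal S$ is non-characteristic. There are $\rho_0>0$ and $A<\infty$, depending only on $w$ and the operators, with the following property. For every $f\in\mathcal F$ and each $q$, the function $\rho\mapsto\int w(s)f_q(s,\rho)\,ds$ has $k-1$ derivatives on $[0,\rho_0]$, and the $(k-1)$th is Lipschitz with constant $A\|f\|_\infty$.*

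Our main result on two-sided inference is the following.

**Theorem 3.2.**

*(i) Suppose every point of $\mathcal S$ is non-characteristic and Assumption 1 holds. Then Procedure 1 is honest. For every $M$, its length is $O_{\mathbb P}(n^{-k/(2k+1)})$ uniformly over $\mathcal P(M)$.*

*Now let $\mathbb P$ be any regular Gaussian law, and consider any honest CI, which may use $p$ and $\sigma$.*

*(ii) Its length is not $o_{\mathbb P}(n^{-k/(2k+1)})$.*

*(iii) If the characteristic points have positive weight under $w$, its length is not $O_{\mathbb P}(n^{-k/(2k+1)})$.*

*(iv) If they include a nonempty open subset of $\{w>0\}$, its length is not $o_{\mathbb P}(n^{-(k-1)/(2k-1)})$. In particular, for $k=1$ it does not shrink to zero.*

Up to null sets, the non-characteristic points therefore form the largest part of the boundary on which the shape restriction is as good, in rate, as a known bound on $k$ derivatives. For a flat boundary and constant coefficients, either all points are non-characteristic or none is, so the condition is necessary and sufficient. The rate is $n^{-1/3}$ in Examples 1 and 3. In Example 2 it is $n^{-2/5}$, the usual rate of local linear RDD estimators.

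**Remark 2** (Convexity and curvature). Convexity says that $\xi'\nabla^2f\,\xi\ge0$ for a countable dense set of unit vectors $\xi$. Here $k=2$ and $a=(\xi'\nu)^2\ge0$, so every point is characteristic, and part (iv) rules out rates faster than $n^{-1/3}$.

Now let $\xi(x)$ be a smooth vector field with $\xi'\nabla v\equiv0$. By the chain rule, the operator $\xi'\nabla^2f\,\xi$ has the form (3) with $k=1$ and $a=\xi'\nabla^2v\,\xi$. If the second fundamental form of the boundary is indefinite on $\mathcal S$, finitely many such operators make $\mathcal S$ non-characteristic, and part (i) applies. So with $p$ known, convexity alone yields two-sided inference on a saddle-shaped boundary, at the optimal rate $n^{-1/3}$. In particular, the bound in part (iv) can be attained.

**Remark 3** (Finite samples and estimated densities). Suppose $p$ is known and $|y_i|\le1$. The $\xi_i$ in (9) are i.i.d. with mean at most $Lf$, and their range and variance have known bounds of order $1/h$. Bernstein's inequality then gives a CI of the same order of length with finite sample coverage. In Theorem 3.2(i), $p$ can also be replaced by any estimate with uniform error $o_{\mathbb P}(h^k)$, since $n^{-1}\sum_i|\xi_i|=O_{\mathbb P}(1)$.

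In the design of (1), finite sample coverage is also available in the fixed-design Gaussian model of Kwon and Kwon (2020a). Let $\bar y_q^\pm(s)$ be the average outcome over the $x_i\in\mathcal X_q$ with $\pm(x_i-(s,s))\in[0,h]^2$, where $h$ is small enough that these squares lie in $\mathcal X$. Put
$$
\widehat L^-:=\int w\,(\bar y_t^--\bar y_c^+)\,ds,\qquad \widehat L^+:=\int w\,(\bar y_t^+-\bar y_c^-)\,ds .
$$

**Proposition 3.3.** *Let the $x_i$ be nonrandom, and let the $u_i$ be independent $N(0,\sigma^2(x_i))$ with known $\sigma\le\bar\sigma$. Suppose that for $s\in\mathcal S$ each of the four averages has at least $m\ge1$ terms. Then*
$$
\big[\widehat L^--z_{1-\alpha/2}\operatorname{sd}(\widehat L^-),\ \ \widehat L^++z_{1-\alpha/2}\operatorname{sd}(\widehat L^+)\big]
$$
*has coverage at least $1-\alpha$ for all nondecreasing $f_t,f_c$. With $R_q:=\sup f_q-\inf f_q$, the expected difference between its endpoints is at most*
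$$
2h\|w\|_\infty(R_t+R_c)+2z_{1-\alpha/2}\,\bar\sigma\sqrt{2h\|w\|_\infty/m}.
$$

When $m$ is of order $nh^2$, this bound is of order $n^{-1/3}$.

## 4 Adaptive and Efficient CI

We now turn from rates to constants, one endpoint at a time. For a lower CI $[\hat c,\infty)$ and $\beta\in(\alpha,1)$, let $\ell_\beta(\hat c;\mathbb P)$ be the $\beta$ quantile of the excess length $Lf-\hat c$, as in Armstrong and Kolesár (2018). Put
$$
\delta:=z_{1-\alpha}+z_\beta,\qquad r:=\frac{2k}{2k+1}.
$$

### 4.1 The efficiency bound

At a regular law, define
$$
C_q^\pm(s):=\inf\Big\{\frac{P_jf_q(s,0)}{|e_{jq}(s)|}:\ \pm e_{jq}(s)>0\Big\}\in(0,\infty],\qquad V_q(s):=\frac{\sigma_q^2(s,0)}{p_q(s,0)},
$$
with $\inf\emptyset=\infty$. The numbers $C_q^\pm(s)$ say how far the $k$th derivative across the boundary can move before the shape restriction fails. They take the place of the smoothness constant.

With $D:=-d/d\tau$, consider the univariate modulus
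$$
\Omega(C^+,C^-):=\sup\Big\{g(0):\ g\in C_c^\infty[0,\infty),\ \int g^2\le1,\ -C^-\le D^kg\le C^+\Big\}.
$$
Write $\Omega_q(s):=\Omega(C_q^+(s),C_q^-(s))$. With the convention $0\cdot\infty=0$, define
$$
\Lambda(\mathbb P):=\Big(\sum_q\int\big(w\,\Omega_q\big)^{\frac{2k+1}{k+1}}\,V_q^{\frac k{k+1}}\,ds\Big)^{\frac{k+1}{2k+1}}\in(0,\infty]. \tag{11}
$$

**Theorem 4.1.** *For every honest lower CI and every regular Gaussian law,*
$$
\liminf_{n\to\infty}\ n^{k/(2k+1)}\,\ell_\beta(\hat c;\mathbb P)\ge\Lambda(\mathbb P)\,\delta^r .
$$

The bound applies even to a CI designed with this particular law in mind.

For $k=1$ the supremum defining $\Omega$ is approached by the triangle $[g(0)-C^+\tau]_+$, so $\Omega=(3C^+)^{1/3}$. In the design of (1), this gives
$$
\Lambda=\Big(\sum_q\int w^{3/2}\sqrt{3\,V_q\,\partial_1f_q}\ ds\Big)^{2/3}.
$$
For the upper endpoint, $\partial_2f_q$ replaces $\partial_1f_q$.

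### 4.2 Choice of a profile

At a regular law, a profile produces a bias of size about $h^kB(\psi)$ and a standard deviation of about $h^kS(\psi)$, where
$$
B(\psi):=\sum_{j,q}\iint\psi_{jq}(s,\tau)\,P_jf_q(s,0)\,d\tau\,ds,\qquad S(\psi)^2:=\sum_q\iint K_q^2\,V_q\,d\tau\,ds .
$$
Every profile satisfies (7). We can therefore choose one from a pilot sample without affecting coverage, however poor the pilot estimates are.

For each finite set of indices and each integer $T$, take a countable $C^k$-dense subset of the profiles that use these indices and vanish for $\tau\ge T$. Enumerate the union as $\psi^1,\psi^2,\dots$. Fix a smooth density $\zeta$ with compact support in $(1,2)$, and write $\zeta_\epsilon=\epsilon^{-1}\zeta(\cdot/\epsilon)$.

---

**Procedure 2** *Adaptive lower CI.*

1. Set aside $\lceil\sqrt n\rceil$ observations. On grid cubes of side $1/\lceil(\log n)^{k+1}\rceil$, compute their histogram $\tilde p$, cell means $\tilde f$ and cell variances $\tilde\sigma^2$.
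2. Obtain $\tilde S(\psi)$ by replacing $V_q$ with $\tilde\sigma^2/\tilde p$ from the cubes next to the boundary. With $\bar\psi_{jq}(s):=\int\psi_{jq}\,d\tau$, put
$$\tilde B(\psi):=\sum_{j,q}\int_{\mathcal X_q}\tilde f\ P_j^*\big[\bar\psi_{jq}(s)\,\zeta_{1/\log n}(\rho)\big].$$
3. Select the profile among $\psi^1,\dots,\psi^{J_n}$ that minimizes $\tilde B+\delta\tilde S$.
4. Apply (9), centered at $\tilde f$, or (10) to the remaining observations. Report $\hat c=\widehat L-z_{1-\alpha}\widehat{\operatorname{sd}}$.

---

**Theorem 4.2.** *Suppose that (5) and Assumption 1(a) hold, or that every point of $\mathcal S$ is non-characteristic and Assumption 1(b) holds. There is a sequence $J_n\to\infty$, not depending on the law, for which Procedure 2 is honest and*
$$
\limsup_{n\to\infty}\ n^{k/(2k+1)}\,\ell_\beta(\hat c;\mathbb P)\le\Lambda(\mathbb P)\,\delta^r<\infty
$$
*at every regular law. At regular Gaussian laws the limit exists and equals the bound of Theorem 4.1.*

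To first order, nothing is lost at a regular law by not knowing the regression function. At a non-characteristic boundary, applying the procedure to each endpoint at level $\alpha/2$ gives an honest two-sided CI, each of whose endpoints is efficient at that level.

The first alternative in the theorem needs only (5). Under monotonicity, (5) holds when units with lower scores are treated. The theorem therefore also gives the efficient one-sided CI for the weighted average effect on smooth parts of the boundaries considered by Kwon and Kwon (2020a).

## 5 Conclusion

Whether a shape restriction can replace a smoothness bound depends on how it meets the treatment boundary. At non-characteristic points, variation along the boundary limits variation across it. This gives honest two-sided inference at the rate available under a known bound, together with an attainable efficiency bound. Three questions remain.

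**Isolated characteristic points.** Our procedures do not cover weights whose support contains a nonempty null set of characteristic points, such as a tangency, or a corner of the boundary. For a smooth boundary Theorem 4.1 still applies, and $\Lambda$ may be finite. We do not know whether it is then attained.

**Unknown density.** Outside Assumption 1(b) we need $p$, or an accurate estimate of it. The optimal rate for an unknown rough density with $d>2k$ is not determined here.

**Implementation.** Theorem 4.2 gives uniform coverage, but its statement about length is pointwise in the law, and $J_n$ comes from a diagonal argument. A fixed finite list of profiles retains the uniform rate of Theorem 3.2. We have not studied which lists work well in finite samples.

## A Lemmas and Proofs

The letter $A$ denotes finite constants. They may depend on the operators, the coordinates, $w$, $M$ and fixed test functions or profiles, but not otherwise on the law, and not on $n$. The norm $\|\cdot\|$ of a function on $[0,\infty)$ is its $L^2$ norm.

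### A.1 Lemmas

**Lemma A.1.** *Suppose every point of $\mathcal S$ is non-characteristic. There are an open set $O\supset\mathcal S$ and $\rho_0>0$ such that the following hold for all $f\in\mathcal F$ and each $q$.*

*(i) For $\chi\in\mathcal T:=C_c^\infty(O\times[0,\rho_0])$, let $F_\chi(\rho):=\int\chi(s,\rho)f_q(s,\rho)\,ds$. Its distributional derivatives of order at most $k$ on $(0,\rho_0)$ are functions bounded by $A_\chi\|f\|_\infty$.*

*(ii) For each $j$ and compact $\mathcal S'\subset O$, we have $\mu_{jq}(\mathcal S'\times(0,\epsilon))\le A\|f\|_\infty\,\epsilon$ for all $\epsilon\le\rho_0$.*

*Proof.* By scaling, assume $\|f\|_\infty\le1$. Cover $\mathcal S$ by finitely many open sets, on each of which some $a_j$ is positive and some $a_{j'}$ is negative. Divide those operators by $|a_j|$ and $|a_{j'}|$, and patch with a partition of unity. For suitable $O$ and $\rho_0$, this gives two combinations of the $P_j$, with smooth nonnegative coefficients, that equal $\pm\partial_\rho^k+\sum_{l<k}T_l^\pm\partial_\rho^l$ on $O\times[0,\rho_0]$.

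Let $P$ be any operator of the form (3), let $\chi\in\mathcal T$, and let $\xi\in C_c^\infty(0,\rho_0)$. By Leibniz's rule,
$$
P^*(\chi\xi)=\sum_{l\le k}(-1)^l\chi_l\,\xi^{(l)},\qquad\text{so}\qquad \langle Pf_q,\chi\xi\rangle=\Big\langle\sum_{l\le k}F_{\chi_l}^{(l)},\,\xi\Big\rangle. \tag{12}
$$
The $\chi_l\in\mathcal T$ depend only on $P$ and $\chi$, and $\chi_k$ is $\chi$ times the coefficient of $\partial_\rho^k$ in $P$. For $\chi\ge0$, the two combinations therefore give
$$
\pm F_\chi^{(k)}+\sum_{l<k}F_{\chi_l^\pm}^{(l)}\ge0. \tag{13}
$$
Every $\chi\in\mathcal T$ is a difference of nonnegative elements of $\mathcal T$, so bounds proved for $\chi\ge0$ extend to all of $\mathcal T$. Let $\Delta(\rho):=\min(\rho,\rho_0-\rho)$.

*Step 1: $|F_\chi^{(i)}|\le A_\chi\Delta^{-i}$ for $i\le k-1$ and all $\chi\in\mathcal T$.*

First suppose that $|H|\le1$ and $H^{(k)}\ge0$ on $(0,\rho_0)$. Then $H^{(k-1)}$ is a nondecreasing function. On $(\rho-\Delta/2,\rho+\Delta/2)$ it lies between its averages against smooth bumps supported in $(\rho-\Delta,\rho-\Delta/2)$ and in $(\rho+\Delta/2,\rho+\Delta)$. Integration by parts bounds these averages by $A\Delta^{1-k}$. The interpolation inequality for intermediate derivatives on an interval of length $\Delta$ then gives $|H^{(i)}|\le A\Delta^{-i}$ for all $i\le k-1$.

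Now use induction on $i$, the case $i=0$ being clear. Let $\mathcal I$ denote integration from $\rho_0/2$. For $\chi\ge0$, the function
$$
H:=F_\chi+\sum_{l<k}\mathcal I^{k-l}F_{\chi_l^+}
$$
is bounded, and $H^{(k)}\ge0$ by (13). Hence $|H^{(i)}|\le A_\chi\Delta^{-i}$. The $i$th derivative of the sum involves only integrals of the $F_{\chi_l^+}$ and their derivatives of order at most $i-1$. These are covered by the induction hypothesis.

*Step 2: removing the singularity.*

Suppose that $|F_\chi^{(l)}|\le A_\chi\Delta^{-\gamma}$ for all $\chi\in\mathcal T$ and $l<k$. By Step 1, this holds with $\gamma=k-1/2$. The two inequalities in (13) show that $F_\chi^{(k)}$ is a function with $|F_\chi^{(k)}|\le A_\chi\Delta^{-\gamma}$. Integrating from $\rho_0/2$ shows that the supposition holds with $[\gamma-1]_+$ in place of $\gamma$, provided $\gamma\ne1$. After $k$ rounds we reach $\gamma=0$. One more use of (13) proves (i).

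For (ii), apply (12) with $P=P_j$ and a function $\chi\ge0$ that equals one on $\mathcal S'\times[0,\rho_0]$. By (i), the $\rho$-marginal of the measure $\chi\mu_{jq}$ has a density bounded by $A$. ∎

**Lemma A.2.** *Fix a profile.*

*(i) For all $f\in\mathcal F$, $Lf-\int\kappa f\ge0$.*

*(ii) If every point of $\mathcal S$ is non-characteristic, then $Lf-\int\kappa f\le A\|f\|_\infty h^k$ for all $f\in\mathcal F$ and small $h$.*

*(iii) Uniformly over $\mathcal R(M)$, $Lf-\int\kappa f=h^kB(\psi)+O(h^{k+1})$.*

*Proof.* Extend $\phi_{jq}$ by zero to $\rho<0$, and let $\phi_{jq}^\epsilon$ be its convolution in $\rho$ with $\zeta_\epsilon$. This is a nonnegative element of $C_c^\infty(\mathcal X_q)$.

By the first part of (4), derivatives of $\phi_{jq}^\epsilon$ with at most $k-1$ differentiations in $\rho$ converge boundedly to those of $\phi_{jq}$ on $\{\rho>0\}$. The derivative $\partial_\rho^k\phi_{jq}^\epsilon$ is the sum of a term converging boundedly to $\partial_\rho^k\phi_{jq}$ and the term $\partial_\tau^{k-1}\psi_{jq}(s,0)\,\zeta_\epsilon(\rho)$. The coefficient of $\partial_\rho^k$ in $P_j^*$ is $\eta_qe_{jq}$. Since $f_q$ is continuous up to the boundary,
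$$
\int\phi_{jq}^\epsilon\,d\mu_{jq}=\int f_q\,P_j^*\phi_{jq}^\epsilon\ \longrightarrow\ \int f_q\,P_j^*\phi_{jq}+\eta_q\int e_{jq}(s)\,\partial_\tau^{k-1}\psi_{jq}(s,0)\,f_q(s,0)\,ds .
$$
Summing over $j$ and $q$ and using the second part of (4),
$$
Lf-\int\kappa f=\lim_{\epsilon\to0}\sum_{j,q}\int\phi_{jq}^\epsilon\,d\mu_{jq}.
$$
This proves (i). For $\epsilon\le h$, the function $\phi_{jq}^\epsilon$ is at most $Ah^{k-1}$ and is supported in $\mathcal S\times(0,Ah)$, so (ii) follows from Lemma A.1(ii). For a regular law the limit is $\sum_{j,q}\int\phi_{jq}P_jf_q$. Substituting $\rho=h\tau$ gives (iii). ∎

**Lemma A.3.** *Fix a profile. Suppose that Assumption 1(a) holds, or that Assumption 1(b) holds and every point of $\mathcal S$ is non-characteristic. Uniformly over $\mathcal P(M)$ and nonrandom $\tilde f$ with $|\tilde f|\le2M$,*
$$
Z_n:=\frac{\widehat L-\int\kappa f}{\widehat{\operatorname{sd}}}\Rightarrow N(0,1),\qquad \widehat{\operatorname{sd}}=O_{\mathbb P}(h^k).
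$$
*Uniformly over $\mathcal R(M)$ and $\|\tilde f-f\|_\infty\le1/\log n$, we also have $h^{-k}\widehat{\operatorname{sd}}\to S(\psi)$ in probability.*

*Proof.* Note that $(nh)^{-1}=h^{2k}$. By (8), $|\kappa|\le A/h$ and $\int_{\mathcal X_t}\kappa\to1$. Hence $\int\kappa^2$ is of exact order $1/h$.

*Case (a).* We have $E\widehat L=\int\kappa f$, and
$$
\operatorname{Var}\xi_i\ge\int\frac{\kappa^2\sigma^2}{p}\ge\frac1{Ah},\qquad E\xi_i^2\le\frac Ah,\qquad E\xi_i^4\le\frac A{h^3}.
$$
Thus $E\xi_i^4/(n(\operatorname{Var}\xi_i)^2)\le A/(nh)\to0$. Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $n\,\widehat{\operatorname{sd}}^2/\operatorname{Var}\xi_i\to1$. Under the conditions of the last claim,
$$
h\operatorname{Var}\xi_i=h\int\frac{\kappa^2\big(\sigma^2+(f-\tilde f)^2\big)}{p}+O(h)\to S(\psi)^2 .
$$

*Case (b).* We have $b/h\to0$. Since $d\le2k$, we also have $nb^d\ge n^{1/(4k+1)}/A$. Only the $O(h/b^d)$ cubes $Z$ that meet the support of $\kappa$ matter, and all sums below are restricted to them.

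*The weights.* Fix $x_Z\in Z$. Let $\pi(x)$ be the vector of monomials of degree at most $k-1$ in $(x-x_Z)/b$, and let $G_Z:=\sum_{x_i\in Z}\pi(x_i)\pi(x_i)'$. For $x_i\in Z$,
$$
\gamma_i=\Big(\int_Z\kappa\pi\Big)'G_Z^{-1}\pi(x_i).
$$
In the original coordinates, $Z$ contains a ball of radius $b/A$ and has diameter at most $Ab$. So $\pi$ is bounded on $Z$, and the eigenvalues of $EG_Z$ are of exact order $nb^d$.

Let $\mathcal E$ be the event that every entry of every $G_Z-EG_Z$ is at most $nb^d/\log n$ in absolute value. By Bernstein's inequality and a union bound, $\mathbb P(\mathcal E)\to1$ uniformly. On $\mathcal E$, we have $|\gamma_i|\le A/(nh)$, and the cubes contain at most $Anh$ observations. Also $\sum_{x_i\in\mathcal X_t}\gamma_i=\int_{\mathcal X_t}\kappa\to1$. By the Cauchy–Schwarz inequality,
$$
\omega_n^2:=\sum_i\gamma_i^2\sigma^2(x_i)\ \text{ is of exact order }h^{2k},\qquad \sum_i\gamma_i^4\le A(nh)^{-3}.
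$$
Conditionally on the design, Lyapunov's theorem gives $\sum_i\gamma_iu_i/\omega_n\Rightarrow N(0,1)$, and Chebyshev's inequality gives $\sum_i\gamma_i^2u_i^2/\omega_n^2\to1$.

*The approximation error.* By Assumption 1(b), the $k$th derivatives of $f_q$ are measures dominated by a constant times a finite sum of the $\mu_{jq}$. Let $f_Z$ be a best $L^1(Z)$ approximation to $f$ by a polynomial of degree $k-1$. The cells are uniformly bi-Lipschitz images of cubes. Applying the $L^1$ Poincaré inequality $k$ times gives $\int_Z|f-f_Z|\le Ab^k|\nabla^kf|(Z)$, where $|\nabla^kf|$ is the total variation measure. By Lemma A.1(ii),
$$
\sum_Z\int_Z|f-f_Z|\le Ab^kh. \tag{14}
$$
The weights reproduce polynomials: $\sum_{x_i\in Z}\gamma_if_Z(x_i)=\int_Z\kappa f_Z$. Hence
$$
E\Big[\mathbf 1_{\mathcal E}\Big|\sum_i\gamma_if(x_i)-\int\kappa f\Big|\Big]\le\frac Ah\sum_Z\int_Z|f-f_Z|\le Ab^k=o(h^k).
$$

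*The standard error.* Since $\int_Z|f_Z|\le2\int_Z|f|$, equivalence of norms on polynomials gives $|f_Z|\le A$ on $Z$. Within a cube, the vector of residuals differs from the vector $u$ by $(I-\Pi)(f-f_Z)-\Pi u$, where $\Pi$ is the least squares projection. By (14), the expected squared norm of these differences, summed over cubes, is at most $Anb^kh+Ah/b^d=o(nh)$. Since $\gamma_i^2\le A(nh)^{-2}$ on $\mathcal E$, we get $\widehat{\operatorname{sd}}/\omega_n\to1$. This proves the first two claims.

For a regular law, $\kappa/p$ varies by $O(b/h^2)=o(1/h)$ on each cube. Let $\iota$ be the unit vector that selects the constant monomial. Then
$$
\int_Z\kappa\pi=\frac{\kappa(x_Z)}{n\,p(x_Z)}\,(EG_Z)\,\iota+o(b^d/h).
$$
So on $\mathcal E$ we have $\gamma_i=\kappa(x_i)/(np(x_i))+o(1/(nh))$ uniformly in $i$. Chebyshev's inequality and (8) give $nh\,\omega_n^2\to S(\psi)^2$. ∎

**Lemma A.4.** *Let $w,V,C^+\in(0,\infty)$ and $C^-\in(0,\infty]$. Let $\mathcal A$ be the set of $\theta\in C_c^\infty[0,\infty)$ with $\theta^{(l)}(0)=0$ for $l\le k-2$ and $\theta^{(k-1)}(0)=w$. Put $\mathsf B(\theta):=C^+\int[\theta]_++C^-\int[-\theta]_+$. Then*
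$$
\inf_{\theta\in\mathcal A}\Big\{\mathsf B(\theta)+\frac V2\|\theta^{(k)}\|^2\Big\}
=\sup\Big\{wg(0)-\frac{\|g\|^2}{2V}:\ g\in C_c^\infty[0,\infty),\ -C^-\le D^kg\le C^+\Big\}<\infty .
$$

*Proof.* For $\theta\in\mathcal A$ and smooth $g$, integration by parts gives
$$
wg(0)=\int\theta\,D^kg-\int\theta^{(k)}g. \tag{15}
$$
So the supremum is at most the infimum $J^*$. The infimum is finite because $\mathcal A$ has nonnegative elements.

For the converse, take a minimizing sequence $\theta_n$. By convexity of $\mathsf B$ and the parallelogram law, $-V\theta_n^{(k)}$ converges in $L^2$ to some $g$. Hence $\mathsf B(\theta_n)\to\mathsf B^*:=J^*-\|g\|^2/(2V)$.

Compare $J^*$ with the objective at $\theta_n+\epsilon\xi$, for $\xi\in C_c^\infty(0,\infty)$, and at $(1-\epsilon)\theta_n+\epsilon\theta$, for $\theta\in\mathcal A$. Using sublinearity of $\mathsf B$, and letting first $n\to\infty$ and then $\epsilon\to0$, we obtain
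$$
\int g\,\xi^{(k)}\le\mathsf B(\xi),\qquad \mathsf T(\theta):=\mathsf B(\theta)-\int g\,\theta^{(k)}\ge\mathsf B^*+\frac{\|g\|^2}V=:\mathsf T^* .
$$
The first inequality says that $-C^-\le D^kg\le C^+$ as distributions. In particular, $m:=C^+-D^kg$ is a nonnegative measure on $(0,\infty)$.

Let $\chi$ be a smooth, nonincreasing, compactly supported function on $[0,\infty)$ that equals one near zero. Put $\vartheta_a(\tau):=w\tau^{k-1}\chi(\tau/a)/(k-1)!\in\mathcal A$. For $a<1$, the difference $\vartheta_1-\vartheta_a$ is a nonnegative element of $C_c^\infty(0,\infty)$, and
$$
\int(\vartheta_1-\vartheta_a)\,dm=\mathsf T(\vartheta_1)-\mathsf T(\vartheta_a)\le\mathsf T(\vartheta_1)-\mathsf T^* .
$$
By monotone convergence, $\int\vartheta_1\,dm\le\mathsf T(\vartheta_1)-\mathsf T^*$.

Now let $g_\epsilon(\tau):=\int g(\tau+u)\zeta_\epsilon(u)\,du$. This function is smooth, has bounded derivatives of all orders, satisfies the derivative constraints, and converges to $g$ in $L^2$. By (15), with $\vartheta_1$ extended by zero,
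$$
wg_\epsilon(0)=C^+\!\int\vartheta_1-\int\vartheta_1^{(k)}g_\epsilon-\int(\vartheta_1*\zeta_\epsilon)\,dm\ \longrightarrow\ \mathsf T(\vartheta_1)-\int\vartheta_1\,dm\ \ge\ \mathsf T^* .
$$
The convergence is dominated, because $\vartheta_1*\zeta_\epsilon\le A\tau^{k-1}\mathbf 1\{\tau\le A\}$ and this bound is $m$-integrable. So the objective at $g_\epsilon$ has limit at least $\mathsf T^*-\|g\|^2/(2V)=J^*$.

Finally, for $\epsilon'\in(0,1)$ the function $(1-\epsilon')g_\epsilon\,\chi(\cdot/a)$ is compactly supported. It satisfies the constraints for large $a$, because the terms involving derivatives of $\chi$ are $O(1/a)$. Let $a\to\infty$, then $\epsilon'\to0$, then $\epsilon\to0$. ∎

**Lemma A.5.** *Fix a regular law.*

*(i) For every $G_0<\Lambda\delta^r$ there are $g_t,g_c\in C_c^\infty(Q\times[0,\infty))$ such that*
$$
\sup_{j,q,s,\tau}\frac{e_{jq}(s)\,D^kg_q(s,\tau)}{P_jf_q(s,0)}<1, \tag{16}
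$$
$$
G(g):=\sum_q\int w\,g_q(s,0)\,ds>G_0,\qquad I(g)^2:=\sum_q\iint\frac{g_q^2}{V_q}<\delta^2 .
$$

*(ii) Under (5), $\inf_\psi\{B(\psi)+\delta S(\psi)\}\le\Lambda\delta^r<\infty$.*

*Proof.* For $\lambda>0$ and $a\in[0,\infty]$, let
$$
\Theta(a,\lambda):=\sup_{z\ge0}\Big\{az^r-\frac{z^2}{2\lambda}\Big\}=c_k\,a^{\frac{2k+1}{k+1}}\lambda^{\frac k{k+1}},
$$
where $c_k>0$ depends only on $k$. Let $H_q(s)$ be the supremum in Lemma A.4 with parameters $w(s)$, $\lambda V_q(s)$ and $C_q^\pm(s)$, now allowing $w(s)=0$ and $C_q^+(s)=\infty$.

The map $g\mapsto a^kg(\cdot/a)$ preserves the derivative constraints. It multiplies $g(0)$ by $a^k$ and $\|g\|^2$ by $a^{2k+1}$. Hence $H_q=\Theta(w\Omega_q,\lambda V_q)$, and by (11),
$$
\sum_q\int H_q\,ds=\Theta(\Lambda,\lambda). \tag{17}
$$

The derivative constraints at $(s,q)$ say that $\sup_{j,\tau}e_{jq}(s)D^kg(\tau)/P_jf_q(s,0)\le1$. Multiplying $g$ by $1-\epsilon$ makes this inequality strict. The functions $e_{jq}/P_jf_q(\cdot,0)$ are bounded and Lipschitz uniformly in $j$, so strict inequality is an open condition in both $s$ and $g$.

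Choose $g^1=0,g^2,g^3,\dots$ in $C_c^\infty[0,\infty)$ containing, for each integer $T$, a $C^k$-dense subset of the functions supported in $[0,T]$. Let $U_{lq}$ be the open set of $s$ at which $g^l$ satisfies the strict inequality. Then
$$
H_q(s)=\sup_l\ \mathbf 1\{s\in U_{lq}\}\Big[w(s)g^l(0)-\frac{\|g^l\|^2}{2\lambda V_q(s)}\Big]_+. \tag{18}
$$
In particular, $H_q$ is lower semicontinuous.

(i) Take $\lambda=1$. By monotone convergence, $\int H_q$ is the limit of the integrals of finite maxima in (18). Each finite maximum is attained by using $g^l$ on disjoint Borel sets $E_{lq}\subset U_{lq}$.

By inner regularity, there are smooth functions $\chi_{lq}$ with values in $[0,1]$ and with disjoint compact supports in the $U_{lq}$, which equal $\mathbf 1_{E_{lq}}$ outside a set of arbitrarily small measure. The functions $g_q=\sum_l\chi_{lq}(s)g^l(\tau)$ satisfy (16). By (17), the supremum of $G(g)-I(g)^2/2$ subject to (16) is therefore at least $\Theta(\Lambda,1)$.

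It follows that the supremum of $G(g)/I(g)^r$ subject to (16) is at least $\Lambda$. The rescaling above preserves this ratio and (16), and lets us set $I(g)$ just below $\delta$.

(ii) Under (5), $C_q^+$ is bounded on $\mathcal S$, so Lemma A.4 shows that $H_q$ is bounded. Hence $\Lambda<\infty$.

For a profile, define its cost at $(s,q)$ by
$$
\sum_jP_jf_q(s,0)\int\psi_{jq}(s,\tau)\,d\tau+\frac{\lambda V_q(s)}2\int K_q(s,\tau)^2\,d\tau .
$$
The cost is convex in $\psi$. Its integral over $s$, summed over $q$, is $B+\lambda S^2/2$.

Fix $\epsilon>0$, a side $q$, and $s_0\in\mathcal S$. By Lemma A.4 there is a function $\theta$, with $\theta^{(l)}(0)=0$ for $l\le k-2$ and $\theta^{(k-1)}(0)=1$, such that $w(s_0)\theta$ has objective at most $H_q(s_0)+\epsilon$. If $w(s_0)=0$ or $C_q^-(s_0)=\infty$, we take $\theta\ge0$.

Write $\theta=\theta^+-\theta^-$, where $\theta^\pm$ are nonnegative, smooth, compactly supported, divisible by $\tau^{k-1}$, and close in $L^1$ to $[\pm\theta]_+$. To do so, approximate $[-\theta/\tau^{k-1}]_+$ from above by a smooth function. If $\theta\ge0$, take $\theta^-=0$ and omit the corresponding terms below.

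Choose indices $j^\pm$ that nearly attain $C_q^\pm(s_0)$. For $s$ near $s_0$, put
$$
\psi_{j^\pm q}(s,\tau):=w(s)\,\theta^\pm(\tau)/|e_{j^\pm q}(s)| .
$$
These functions satisfy (4) near $s_0$, and $K_q=-w\theta^{(k)}$. Their cost is continuous in $s$ and, with close enough approximations, is at most $H_q(s_0)+2\epsilon$ at $s_0$. By lower semicontinuity, it is at most $H_q(s)+3\epsilon$ near $s_0$.

Patch these local choices with a finite partition of unity on $\mathcal S$. Convexity and (17) give
$$
\inf_\psi\{B+\lambda S^2/2\}\le\Theta(\Lambda,\lambda).
$$
Take $\lambda=\delta^{2-r}/(r\Lambda)$, for which $\Theta(\Lambda,\lambda)=\Lambda\delta^r-\delta^2/(2\lambda)$. The claim follows from $\delta S\le\lambda S^2/2+\delta^2/(2\lambda)$. ∎

### A.2 Proofs of main results

*Proof of Theorem 3.1.* Apply Lemma A.1(i) with $\chi(s,\rho)=w(s)$. ∎

*Proof of Theorem 4.1.* Fix $G_0<\Lambda\delta^r$, and take $g$ from Lemma A.5(i). On side $q$, put
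$$
f_n:=f_q-\eta_qh^kg_q(s,\rho/h).
$$
On the support of the perturbation, uniformly in $j$,
$$
P_jf_n=P_jf_q(s,0)-e_{jq}(s)\,D^kg_q(s,\rho/h)+O(h).
$$
By (16) and regularity, this is positive for large $n$. So $f_n\in\mathcal F$. The law $\mathbb P_n$ with regression function $f_n$, and the same design and errors, lies in a fixed class $\mathcal P(M')$. Moreover, $Lf-Lf_n=h^kG(g)$.

Given the design, the log likelihood ratio of $\mathbb P$ to $\mathbb P_n$ is $N(I_n^2/2,I_n^2)$ under $\mathbb P$ and $N(-I_n^2/2,I_n^2)$ under $\mathbb P_n$, where
$$
I_n^2:=\sum_i\frac{(f-f_n)^2(x_i)}{\sigma^2(x_i)} .
$$
Since $nh^{2k+1}=1$, the mean of $I_n^2$ tends to $I(g)^2$, and its variance is $O(h^{2k})$.

Honesty gives $\mathbb P_n(\hat c>Lf_n)\le\alpha+o(1)$. By the Neyman–Pearson lemma,
$$
\mathbb P\big(Lf-\hat c<h^kG(g)\big)=\mathbb P(\hat c>Lf_n)\le\Phi\big(I(g)-z_{1-\alpha}\big)+o(1).
$$
The right side is eventually below $\beta$, because $I(g)<\delta$. Hence $\ell_\beta(\hat c;\mathbb P)\ge h^kG_0$ for large $n$. ∎

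*Proof of Theorem 3.2.* (i) The lower endpoint $\hat c$ satisfies
$$
Lf-\hat c=\Big(Lf-\int\kappa f\Big)+(z_{1-\alpha/2}-Z_n)\,\widehat{\operatorname{sd}}. \tag{19}
$$
By Lemmas A.2 and A.3, uniformly over $\mathcal P(M)$, this is negative with probability at most $\alpha/2+o(1)$ and is $O_{\mathbb P}(h^k)$. The hypotheses are unchanged when $(y_i,P_j)$ is replaced by $(-y_i,-P_j)$, so the same holds for the upper endpoint.

For the remaining parts, fix $\beta\in(\alpha,1-\alpha)$. The lower endpoint of an honest CI defines an honest lower CI. Its excess length is at least $\ell_\beta$ with probability at least $1-\beta$. Hence the length of the CI is at least $\ell_\beta$ with probability at least $1-\beta-\alpha-o(1)$. It is thus enough to bound $\ell_\beta$ from below for one endpoint.

(ii) This follows from Theorem 4.1, since $\Lambda>0$.

(iii) The characteristic set is the union of the two closed sets $\{s:a_j(s,0)\le0\text{ for all }j\}$ and $\{s:a_j(s,0)\ge0\text{ for all }j\}$. Exchanging the endpoints if necessary, assume that the first has positive weight. On this set $C_t^+=\infty$.

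Let $g_0(\tau):=\int_\tau^\infty(u-\tau)^{k-1}\zeta(u)\,du$, so that $g_0(0)>0$ and $D^kg_0\ge0$. The functions $a^{-1/2}g_0(\cdot/a)/\|g_0\|$, with $a\to0$, show that $\Omega(\infty,C^-)=\infty$. So $\Lambda=\infty$, and Theorem 4.1 gives $h^{-k}\ell_\beta\to\infty$.

(iv) One of the two closed sets contains a nonempty open set $U\subset\{w>0\}$. Again assume it is the first. Take a nonzero $\chi\in C_c^\infty(U)$ with $\chi\ge0$, and put $h_1:=n^{-1/(2k-1)}$. Leave $f_c$ unchanged, and on the treated side set
$$
f_n:=f_t-\epsilon\,h_1^{k-1}\chi(s)\,g_0(\rho/h_1).
$$
On the support of the perturbation, $e_{jt}(s,\rho)\le Ah_1$. So, uniformly in $j$,
$$
P_jf_n=P_jf_t-\epsilon h_1^{-1}e_{jt}(s,\rho)\,\chi\,D^kg_0+O(\epsilon)\ge P_jf_t-A\epsilon .
$$
Thus $f_n\in\mathcal F$ for small $\epsilon$ and large $n$, and the corresponding laws lie in a fixed class $\mathcal P(M')$.

The Kullback–Leibler divergence between the two samples is at most $An\epsilon^2h_1^{2k-1}=A\epsilon^2$. By honesty and Pinsker's inequality, $\mathbb P(\hat c>Lf_n)\le\alpha+A\epsilon+o(1)$. For small $\epsilon$ this is eventually below $\beta$. Hence
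$$
\ell_\beta\ge Lf-Lf_n=\epsilon\,g_0(0)\,h_1^{k-1}\int w\chi ,
$$
which is a positive multiple of $n^{-(k-1)/(2k-1)}$. ∎

*Proof of Proposition 3.3.* Let $\Gamma_q(s)$ be the value of $f_q$ at the boundary point $x=(s,s)$. Monotonicity gives
$$
\Gamma_q(s-h)\le E\bar y_q^-(s)\le\Gamma_q(s)\le E\bar y_q^+(s)\le\Gamma_q(s+h).
$$
So $E\widehat L^-\le Lf\le E\widehat L^+$, and coverage follows from normality. Since $\Gamma_q$ is nondecreasing,
$$
E[\widehat L^+-\widehat L^-]\le\|w\|_\infty\sum_q\int_{\mathcal S}\big(\Gamma_q(s+h)-\Gamma_q(s-h)\big)\,ds\le2h\|w\|_\infty(R_t+R_c).
$$
An observation enters $\widehat L^\pm$ only for $s$ in an interval of length at most $h$. Its weight is therefore at most $h\|w\|_\infty/m$ in absolute value. The absolute weights sum to two, so $\operatorname{sd}(\widehat L^\pm)^2\le2\bar\sigma^2h\|w\|_\infty/m$. ∎

*Proof of Theorem 4.2.* Setting aside the pilot sample changes the sample size by a factor $1+o(1)$, which affects none of the limits below.

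*The pilot estimates.* The number of pilot cubes is polylogarithmic in $n$. By Chebyshev's inequality and a union bound, uniformly over $\mathcal P(M)$, the histogram and the cell means and variances are within $n^{-1/8}$ of their population versions with probability tending to one. On this event $|\tilde f|\le2M$.

Over $\mathcal R(M)$, on the same event, $\tilde f$, $\tilde p$ and $\tilde\sigma^2$ have uniform error $O((\log n)^{-k-1})$. So $\tilde S(\psi)\to S(\psi)$ for each fixed profile.

The function multiplying $\tilde f$ in $\tilde B(\psi)$ has $L^1$ norm $O((\log n)^k)$. Replacing $\tilde f$ by $f$ therefore changes $\tilde B(\psi)$ by $o(1)$. After this replacement, integration by parts turns it into $\sum_{j,q}\int\bar\psi_{jq}\,\zeta_{1/\log n}\,P_jf_q$, which converges to $B(\psi)$.

*The choice of $J_n$.* For fixed $J$ and $M$, these convergences and those in Lemmas A.2(iii) and A.3 hold simultaneously for $\psi^1,\dots,\psi^J$, uniformly over the stated classes. Measure the errors by the Kolmogorov distance for $Z_n$ and by the Ky Fan distance for convergence in probability, taking the maximum over the $J$ profiles.

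Choose $n_1<n_2<\cdots$ so that, for $n\ge n_J$, the first $J$ kernels are defined and all these errors with $M=J$ are at most $1/J$. Set $J_n=J$ for $n_J\le n<n_{J+1}$. Since the classes increase with $M$, for every fixed $M$ all the convergences now hold uniformly over $\psi^1,\dots,\psi^{J_n}$.

*Coverage.* Condition on the pilot sample, which fixes $\tilde f$ and the selected profile $\hat\psi$. Identity (19) holds with $z_{1-\alpha}$ in place of $z_{1-\alpha/2}$. By Lemma A.2(i), noncoverage requires $Z_n>z_{1-\alpha}$. This has probability at most $\alpha+o(1)$, uniformly over $\mathcal P(M)$.

*Excess length.* Fix a regular law. The functionals $B$ and $S$ are continuous in the $C^k$ norm on profiles with given indices and support. So Lemma A.5(ii) and the consistency of $\tilde B$ and $\tilde S$ give
$$
B(\hat\psi)+\delta S(\hat\psi)\le\Lambda\delta^r+o_{\mathbb P}(1).
$$
Fix $\epsilon>0$. The event $\{Z_n\ge-z_\beta-\epsilon\}$ has limiting probability $\Phi(z_\beta+\epsilon)>\beta$. On this event, (19) and $B\ge0$ give
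$$
h^{-k}(Lf-\hat c)\le B(\hat\psi)+(\delta+\epsilon)S(\hat\psi)+o_{\mathbb P}(1)\le(1+\epsilon/\delta)\,\Lambda\delta^r+o_{\mathbb P}(1).
$$
Hence $\limsup_nh^{-k}\ell_\beta\le(1+\epsilon/\delta)\Lambda\delta^r$. Letting $\epsilon\to0$ proves the upper bound. The last sentence of the theorem follows from Theorem 4.1. ∎
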